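# Deterministic Right-Ground Probabilistic Rewriting: Almost-Sure Innermost Termination Is Undecidable, but Termination Probabilities Are Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innermost termination is decidable for term rewrite systems whose dependency pairs have ground right-hand sides, and in particular for right-ground systems. We determine what remains of this for almost-sure innermost termination (iAST) of probabilistic systems that have rational probabilities and are *deterministic*, i.e., no two rules overlap at the root. For deterministic right-ground systems, iAST is $\Pi^0_1$-complete. It is undecidable even if the rules are fixed and only two rational parameters in their probabilities vary. (The construction uses non-left-linear rules and overlaps below the root.) Nevertheless, the termination probabilities of all deterministic right-ground systems can be computed to any precision, so a failure of iAST can always be detected. If only the dependency pairs are right-ground, then iAST is $\Pi^0_2$-complete, even for orthogonal systems.

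## 1 Introduction

Dependency pairs [1] are the basis of most termination provers for term rewrite systems (TRSs), and on some classes they yield decision procedures. Termination of right-ground TRSs is decidable [3, 5]. By analyzing chains of dependency pairs, this was extended to *semi-constructor* TRSs, whose dependency pairs have ground right-hand sides [22]. Innermost termination is decidable for this class as well [21]. None of these results requires left-linearity.

For probabilistic TRSs (PTRSs) [2, 4], Kassing, Dollase, and Giesl introduced *annotated dependency pairs* (ADPs) and proved that they characterize almost-sure innermost termination (iAST) [13], see also [15]. Their declared goal is to match the power of non-probabilistic termination analysis, and they suggest using ADPs to disprove iAST as well. Sufficient criteria for disproving almost-sure termination were later given in [16]. However, the completeness result of [13] concerns only the step from a PTRS to its ADPs. It leaves open whether the resulting problems can always be solved in the cases where their non-probabilistic counterparts are decidable. The leading example of [13] and its counterexample on non-left-linear rules are both right-ground, and neither offers a choice between rules.

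Almost-sure termination is $\Pi^0_2$-complete for general programs [11]. It is decidable for probabilistic pushdown automata and recursive Markov chains [7, 8]. Known undecidability results close to this boundary add non-determinism [9] or higher-order functions [17]. The PTRSs in question have neither feature, and their rules pass no data to their right-hand sides. But their evaluations return unboundedly large terms, which non-left-linear rules can test for equality. So they are not pushdown automata either.

In this paper, we classify iAST for *deterministic* PTRSs, where no two rules overlap at the root.

| Deterministic systems | Without probabilities | iAST | Termination probabilities |
|---|---|---|---|
| right-ground, left-linear | decidable | decidable | algebraic |
| right-ground | decidable | $\Pi^0_1$-complete | uniformly computable |
| semi-constructor | decidable | $\Pi^0_2$-complete | not uniformly computable |

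The first row follows by the method of [7, 8]. Our two main results form the second row.

- There is one fixed deterministic right-ground system with two rational parameters for which iAST is undecidable (Thm. 10). Hence, no sound and effective collection of processors proves iAST for all of its instances that are iAST.
- The termination probabilities of deterministic right-ground systems can be approximated from both sides (Thm. 15). This gives a complete method for *disproving* iAST on this class.

The third row shows that the second result does not extend to semi-constructor systems.

The undecidability proof simulates a machine by letting all incorrect computations cancel in a difference of two probabilities. A related cancellation modulo 2 was used by Garrabrant and Pak for permutation patterns [10]. To fix the rules, we use a series of polynomials with more and more prescribed zeros, a device going back to Stäckel [20]. The upper bounds in our approximation algorithm are inductive, like the certificates for pushdown automata in [23]. The new difficulty is that they must hold uniformly for infinitely many return values.

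Sect. 2 introduces the classes of PTRSs that we study. We present the undecidability result in Sect. 3 and the approximation algorithm in Sect. 4. Sect. 5 treats the two neighboring classes. All proofs are in App. A.

## 2 Probabilistic Rewriting with Ground Annotations

We use the notation of [3]. A *PTRS* $\mathcal R$ is a finite set of rules $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$, where $\ell$ is not a variable and contains all variables of the $r_j$. The $p_j$ are positive and sum to 1. Throughout the paper, they are rational. We abbreviate $\ell\to\{1:r\}$ by $\ell\to r$. Let $\mathtt{NF}$ be the set of normal forms, and $\mathtt{ANF}$ the set of terms whose proper subterms are in $\mathtt{NF}$. If $t|_\pi=\ell\sigma\in\mathtt{ANF}$, then there is an *innermost step* from $t$ to $\{p_1:t[r_1\sigma]_\pi,\dots,p_k:t[r_k\sigma]_\pi\}$.

An innermost *rewrite sequence tree* (RST) $\mathfrak T$ has nodes labeled $(p:t)$, with $p=1$ at the root. The children of an inner node $(p:t)$ are labeled $(p\,p_j:t_j)$, for some innermost step from $t$ to $\{p_1:t_1,\dots,p_k:t_k\}$. Let $|\mathfrak T|_n$ be the total probability of the leaves of depth at most $n$. Then $\mathcal R$ is *iAST* if $\lim_n|\mathfrak T|_n=1$ for all innermost RSTs. It is *positively* iAST (*iPAST*) if $\sum_n(1-|\mathfrak T|_n)<\infty$ for all of them.

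The canonical ADPs of [13] result from the rules by annotating every defined symbol in a right-hand side. We only need them to describe the following classes.

**Definition 1 (Classes of PTRSs).** $\mathcal R$ is *deterministic* if no two different rules have unifiable left-hand sides after renaming variables apart. It is *right-ground* if all terms in its right-hand sides are ground. It has *ground annotations* (or is *semi-constructor*) if all subterms with annotated root in its canonical ADPs are ground.

A deterministic PTRS may have overlaps below the root. These never create a choice in innermost rewriting.

*Example 2.* The following rules underlie the counterexample on left-linearity in [13], where $t$ abbreviates $\mathsf g(\mathsf f(\mathsf a,\mathsf a))$. They are deterministic and right-ground.
$$\mathsf g(\mathsf f(x,y))\to\mathsf d(t,t,t)\qquad \mathsf f(x,x)\to\mathsf e(\mathsf f(\mathsf a,\mathsf a))\qquad \mathsf a\to\{\tfrac12:\mathsf b_1,\tfrac12:\mathsf b_2\}$$

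For deterministic PTRSs, it suffices to study one recursive evaluation procedure.

**Definition 3 (Calls).** Let $\mathcal R$ be deterministic. The *call* $\mathrm{ev}(t)$ returns $t$ if $t$ is a variable. For $t=f(t_1,\dots,t_n)$, it performs the calls $\mathrm{ev}(t_1),\dots,\mathrm{ev}(t_n)$ from left to right and obtains results $u_1,\dots,u_n$.

- If $f(u_1,\dots,u_n)=\ell\sigma$ for a rule $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$, then this rule *fires*: the call draws $j$ with probability $p_j$ and returns the result of $\mathrm{ev}(r_j\sigma)$.
- Otherwise, the call returns $f(u_1,\dots,u_n)$.

Let $\rho_t(u)$ be the probability that $\mathrm{ev}(t)$ returns $u$, and let $\mathrm{Val}(t)=\{u\mid\rho_t(u)>0\}$. The *termination probability* of $t$ is $T(t)=\sum_u\rho_t(u)$. The random variable $\mathrm{steps}(t)$ counts all firings during $\mathrm{ev}(t)$. It is infinite iff the call does not return.

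The next lemma is a variant of the strategy independence shown for non-overlapping PTRSs in [14]. Let $\mathrm{Rhs}(\mathcal R)$ be the finite set of terms in the right-hand sides of rules with $\ell\in\mathtt{ANF}$.

**Lemma 4 (Calls Suffice).** *Let $\mathcal R$ be deterministic. Then $\mathcal R$ is iAST iff $T(t)=1$ for all terms $t$, and it is iPAST iff $\mathbb E[\mathrm{steps}(t)]<\infty$ for all terms $t$. If $\mathcal R$ is also right-ground, then in both cases it suffices to consider $t\in\mathrm{Rhs}(\mathcal R)$.*

## 3 Undecidability for a Fixed System

A right-ground rule destroys the data that it inspects. So it seems impossible to check a sequence of machine configurations, because the first successful equality test erases the sequence. With probabilities, we can use the tests that fail instead.

*Example 5.* Take the rules $\mathsf f(x,x)\to\mathsf{fail}$ and $\mathsf{geo}\to\{\frac12:0,\frac12:\mathsf s(\mathsf{geo})\}$, and a constructor $\mathsf c$. We identify $\mathsf s^n(0)$ with $n$. The term $\mathsf c(\mathsf{geo},\mathsf{geo})$ yields each pair $(m,n)$ with probability $2^{-m-n-2}$. The term $\mathsf f(\mathsf{geo},\mathsf{geo})$ does the same, but only for $m\ne n$. In the difference, exactly the pairs with $m=n$ remain, although no pair was kept after a successful test.

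We apply this subtraction at every step of a three-counter machine that visits its counters cyclically.

**Definition 6 (Cyclic Machine).** A *cyclic machine* has a finite set $Q$ of states, an initial state $q_0$, a halting state $q_h$, a set of *marking* states, and a function $\delta:(Q\setminus\{q_h\})\times\{0,1\}\to Q\times\{-1,0,1\}$. A sequence $n_1,\dots,n_{k+3}$ of natural numbers is a *candidate* if
$$(q_i,d_i)=\delta(q_{i-1},\min(n_i,1))$$
is defined for $1\le i\le k$ and $q_k=q_h$. It is a *run* if in addition $n_{i+3}=n_i+d_i$ for $1\le i\le k$. It *marks* the number $n_i$ for each $i\le k$ where $q_{i-1}$ is a marking state.

Fix a $\Sigma^0_1$-complete set $K\subseteq\{1,2,\dots\}$ and a computable function $e:\mathbb N\to K$ that takes every value in $K$ infinitely often.

**Lemma 7 (The Machine).** *There is a cyclic machine with $k\ge3$ for all candidates whose runs are as follows. For each $t\in\mathbb N$ there is exactly one run starting with $t,0,0$, and there are no other runs. The run for $t$ marks each number in $\{1,\dots,t\}\setminus\{e(t)\}$ exactly twice, and it marks nothing else.*

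Our PTRS generates a random candidate of this machine as a list. Each list cell carries a tag that switches the test for its step on or off. Switching a test on changes a sign, which is recorded in the generating symbol. We write $\langle y,x\rangle\cdot z$ for $\mathsf{cell}(y,x,z)$, where "$\cdot$" associates to the right.

**Definition 8 (The PTRS $\mathcal R_{\alpha,\beta}$).** Let $\alpha,\beta\in(0,1)$ be rational. The *testing rules* are
$$\begin{aligned}
\langle\mathsf{on}_0,x\rangle\cdot\langle y_1,z_1\rangle\cdot\langle y_2,z_2\rangle\cdot\langle y_3,x\rangle\cdot z&\to\mathsf{fail}\\
\langle\mathsf{on}_1,x\rangle\cdot\langle y_1,z_1\rangle\cdot\langle y_2,z_2\rangle\cdot\langle y_3,\mathsf s(x)\rangle\cdot z&\to\mathsf{fail}\\
\langle\mathsf{on}_{-1},\mathsf s(x)\rangle\cdot\langle y_1,z_1\rangle\cdot\langle y_2,z_2\rangle\cdot\langle y_3,x\rangle\cdot z&\to\mathsf{fail}\\
\langle y,x\rangle\cdot\mathsf{fail}&\to\mathsf{fail}
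\end{aligned}$$
Numbers are sampled by
$$\mathsf{geo}\to\{\tfrac12:0,\ \tfrac12:\mathsf s(\mathsf{geo})\}\qquad\mathsf{geo}'\to\{\tfrac34:0,\ \tfrac14:\mathsf s(\mathsf{geo}')\}.$$
Every state $q\ne q_h$ has two *options* $(p,r,c)$, consisting of a probability, a term, and a sign:
$$\begin{array}{lll}
(\tfrac12,\,0,\,+)&\text{and}\quad(\tfrac12,\,\mathsf s(\mathsf{geo}),\,+)&\text{if $q$ is not marking,}\\[2pt]
(\tfrac\alpha2,\,\mathsf s(\mathsf{geo}),\,+)&\text{and}\quad(\tfrac16,\,\mathsf s(\mathsf{geo}'),\,-)&\text{if $q$ is marking.}
\end{array}$$
For each $q\ne q_h$ and each sign $b$, there is one rule for the constant $\mathsf g_{q,b}$. For each option $(p,r,c)$ of $q$, its right-hand side contains
$$\tfrac p4:\langle\mathsf{off},r\rangle\cdot\mathsf g_{q',\,bc}\qquad\text{and}\qquad\tfrac p4:\langle\mathsf{on}_d,r\rangle\cdot\mathsf g_{q',\,-bc}\,,$$
where $(q',d)=\delta(q,0)$ if $r=0$, and $(q',d)=\delta(q,1)$ otherwise. The remaining probability, which is at least $\frac12$, is assigned to $\mathsf{fail}$. For the halting state, we have
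$$\mathsf g_{q_h,+}\to\langle\mathsf{off},\mathsf{geo}\rangle\cdot\langle\mathsf{off},\mathsf{geo}\rangle\cdot\langle\mathsf{off},\mathsf{geo}\rangle\cdot\mathsf{nil}\qquad\mathsf g_{q_h,-}\to\mathsf{fail}.$$
Finally, the *branching rules* are
$$\mathsf a\to\{\tfrac13:\mathsf{up}(\mathsf g_{q_0,+}),\ \tfrac13:\mathsf{down}(\mathsf g_{q_0,-}),\ \tfrac\beta3:\mathsf c(\mathsf a,\mathsf a),\ \tfrac{1-\beta}3:\mathsf{stop}\}$$
$$\begin{aligned}
\mathsf{up}(\langle y,x\rangle\cdot z)&\to\mathsf c(\mathsf a,\mathsf a)&\qquad\mathsf{up}(\mathsf{fail})&\to\mathsf{stop}\\
\mathsf{down}(\langle y,x\rangle\cdot z)&\to\mathsf{stop}&\mathsf{down}(\mathsf{fail})&\to\mathsf c(\mathsf a,\mathsf a).
\end{aligned}$$

Let $A_b$ be the probability that $\mathrm{ev}(\mathsf g_{q_0,b})$ returns a term other than $\mathsf{fail}$. All candidates that are not runs cancel in $A_+-A_-$.

**Lemma 9 (Cancellation).** *There are positive rationals $c_t$, computable from $t$ and independent of $\alpha$, such that*
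$$A_+-A_-\;=\;F(\alpha)\;:=\;\sum_{t\in\mathbb N}c_t\prod_{1\le j\le t,\ j\ne e(t)}(\alpha-2^{-j})^2 .$$

The branching rules turn this difference into the bias of a random walk on the number of $\mathsf a$'s, so that $\mathcal R_{\alpha,\beta}$ is iAST iff $F(\alpha)+\beta\le\frac12$. For $\alpha=2^{-n}$, the summands with $t\ge n$ vanish unless $e(t)=n$. The finitely many summands with $t<n$ can be compensated exactly by $\beta$.

**Theorem 10 (Undecidability).** *All $\mathcal R_{\alpha,\beta}$ are deterministic and right-ground, and they differ only in their probabilities. The set of rational pairs $(\alpha,\beta)$ for which $\mathcal R_{\alpha,\beta}$ is iAST is $\Pi^0_1$-hard. If $\mathsf g_{q_0,+}$ and $\mathsf g_{q_0,-}$ are exchanged in the $\mathsf a$-rule, then the set of pairs for which the system is iPAST is $\Sigma^0_1$-hard.*

The problems solvable by an effective collection of processors form a recursively enumerable set. So whichever sound and effective processors are added to the ADP framework, infinitely many $\mathcal R_{\alpha,\beta}$ are iAST without having a proof.

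## 4 Computing Termination Probabilities

Lower bounds on $T(t)$ are obtained by enumerating finite evaluations. We now show how to obtain converging upper bounds.

In this section, $\mathcal R$ is deterministic and right-ground. We treat the variables of the start term $t$ as fresh constants. Let $\mathcal S$ be the finite set of all subterms of $t$ and of the right-hand sides. Then every call during $\mathrm{ev}(t)$ has the form $\mathrm{ev}(s)$ with $s\in\mathcal S$.

**Definition 11 (Frames and Stacks).** Let $s=f(s_1,\dots,s_n)\in\mathcal S$.

- An *argument frame* $(s,i,u_1,\dots,u_{i-1})$ leads from $s$ to $s_i$. Its *weight* is $\prod_{j<i}\rho_{s_j}(u_j)$.
- A *tail frame* $(s,r)$ leads from $s$ to $r$. Its weight is the probability that $\mathrm{ev}(s)$ evaluates its arguments, fires a rule at the root, and draws $r$.

We only consider frames of positive weight. They form the edges of the *call graph* on $\mathcal S$. A *stack* $\Phi$ from $s$ to $s'$ is a path of frames, and $w(\Phi)$ is the product of their weights. Let $\mathrm{ret}(\Phi,u)$ be the probability that $\mathrm{ev}(s)$ eventually returns, if the call with stack $\Phi$ has just returned $u$.

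During $\mathrm{ev}(s)$, a call with stack $\Phi$ is started at most once, and this happens with probability $w(\Phi)$. Although Sect. 3 shows that such probabilities cannot be compared exactly, the qualitative questions that we need are decidable. This follows from the decidability of ground reducibility [12, 19].

**Lemma 12 (Qualitative Questions).** *The call graph is computable. Given $s\in\mathcal S$ and finite sets $P,P'$ of terms, it is decidable whether some $u\in\mathrm{Val}(s)$ is an instance of every term in $P$ and of no term in $P'$.*

We process the strongly connected components (SCCs) of the call graph bottom-up, where a node on no cycle counts as an SCC on its own. A call that does not return has exactly one subcall that does not return. Following these subcalls gives an infinite path, the *spine*. For an SCC $C$ and $s\in C$, let $v(s)$ be the probability that $\mathrm{ev}(s)$ has a spine that stays in $C$ forever.

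If $v=0$ on $C$, then non-termination is almost surely caused by lower SCCs, and its probability can be approximated from below. Otherwise, we show that the results of deeply nested calls have little influence. For $s,s'\in C$, let
$$\kappa_m(s,s',u)=\sum_\Phi w(\Phi)\cdot\mathrm{ret}(\Phi,u),$$
where $\Phi$ ranges over the stacks of length $m$ from $s$ to $s'$. Suprema and maxima over the empty set are 0.

**Lemma 13 (Unwinding Lemma).** *If $v$ is not identically 0 on $C$, then for all $s,s'\in C$,*
$$\lim_{m\to\infty}\ \sup_{u\in\mathrm{Val}(s')}\kappa_m(s,s',u)=0 .$$

The essential point is the supremum: no return value, however large, is good at unwinding deep stacks. While a value is passed up the stack, it either grows or is erased. Once it is large, it is unlikely to be equal to any independently generated term. From then on, it behaves like a fresh constant.

*Example 14.* For the single rule $\mathsf a\to\{\frac14:\mathsf b,\frac34:\mathsf c(\mathsf a,\mathsf a)\}$ we have $T(\mathsf a)=\frac13$. A stack from $\mathsf a$ to $\mathsf a$ of length 2 consists of a tail frame of weight $\frac34$ and a frame for one argument of $\mathsf c$. The other argument has to terminate. Hence $\kappa_{2m}(\mathsf a,\mathsf a,u)=(\frac34\cdot2\cdot\frac13)^m=2^{-m}$ for all $u$.

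Let $X$ be the probability of the terminating evaluations that have not been enumerated yet. Cutting evaluations at depth $m$ gives a recurrence of the form $X\le\eta+\gamma X+B^2X^2$. Here $B$ depends on $m$, the term $\eta$ can be made arbitrarily small, and $\gamma$ is computable by Lemma 12. Lemma 13 ensures that $\gamma\le\frac12$ for large $m$. An induction on the height of evaluations then yields $X\le4\eta$. The algorithm tries both kinds of upper bounds in parallel, so it never has to decide whether $v=0$.

**Theorem 15 (Computability).** *There is an algorithm that takes a deterministic right-ground PTRS, a term $t$, and a rational $\varepsilon>0$, and outputs a rational interval of length at most $\varepsilon$ containing $T(t)$.*

**Corollary 16 (Exact Degrees).** *For deterministic right-ground PTRSs, iAST is $\Pi^0_1$-complete and iPAST is $\Sigma^0_1$-complete.*

So on this class, one procedure can recognize all systems that are not iAST and all systems that are iPAST. It runs forever only on systems that are iAST with infinite expected runtime.

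## 5 Changing the Class

The non-left-linear rules are necessary in Thm. 10. Without them, only a bounded top part of a return value can be inspected, and the method for pushdown automata [7, 8] applies.

**Proposition 17 (Left-Linear Systems).** *For deterministic, right-ground, left-linear PTRSs, all termination probabilities are algebraic and iAST is decidable.*

On the other hand, right-groundness cannot be weakened to ground annotations in Thm. 15. If rules may rearrange constructors, then a return value can carry a running computation that performs one step per frame. This computation determines how far the stack is unwound, and the uniform bound of Lemma 13 is lost.

**Theorem 18 (Ground Annotations).** *For deterministic PTRSs with ground annotations, iAST is $\Pi^0_2$-complete, and there is no algorithm as in Thm. 15. This holds even for orthogonal systems with a single defined symbol.*

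## 6 Conclusion

We classified iAST for deterministic PTRSs in the classes where right-ground dependency pairs make ordinary innermost termination decidable. For right-ground systems, the situation is asymmetric. No effective method proves iAST whenever it holds, even for fixed rules. But there is a complete method for disproving iAST, because termination probabilities are computable. With ground annotations only, neither direction has a complete method.

Two questions remain. The systems $\mathcal R_{\alpha,\beta}$ have overlaps below the root, and we do not know whether iAST is decidable for non-left-linear right-ground PTRSs without any overlaps. Moreover, our proof of Thm. 15 gives no bound on the running time. It would be interesting to find one, and to turn the upper bounds of that proof into a practical processor for disproving iAST.

## A Proofs

### A.1 Proofs for Sect. 2

**Proof of Lemma 4.** Consider an innermost step from $t$ to $\{p_1:t_1,\dots,p_k:t_k\}$ at position $\pi$, and draw $J=j$ with probability $p_j$. We claim that the pair of result and number of firings has the same distribution for $\mathrm{ev}(t)$ and $\mathrm{ev}(t_J)$, except that $\mathrm{ev}(t)$ fires once more. For $\pi=\varepsilon$, the arguments are returned without firing, and by determinism the rule of the step fires. For $\pi=i.\pi'$, the two calls differ only in their $i$-th subcall, so the claim follows by induction. Thus
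$$\Pr[\mathrm{steps}(t)\le n+1]=\sum_jp_j\Pr[\mathrm{steps}(t_j)\le n].$$
Moreover, $\mathrm{steps}(t)=0$ iff $t\in\mathtt{NF}$. By induction on $n$, every innermost RST with root $t$ satisfies $|\mathfrak T|_n\ge\Pr[\mathrm{steps}(t)\le n]$, with equality if all its leaves are normal forms. Such an RST exists for every $t$, which gives both equivalences.

Now let $\mathcal R$ be right-ground. Since $\ell\sigma\in\mathtt{ANF}$ implies $\ell\in\mathtt{ANF}$, every firing starts a call on a term of $\mathrm{Rhs}(\mathcal R)$. So $\mathrm{ev}(t)$ consists of at most one call per position of $t$, each of which starts at most one such call. The last claim follows. ∎

### A.2 Proofs for Sect. 3

**Proof of Lemma 7.** Consider the following deterministic three-counter program. It first reads its three counters and loops forever unless the second and third are 0. It then replaces the content $t$ of the first counter by $2^t$. With Minsky's prime-power coding [18], the first two counters can now simulate any register machine on input $t$. We use them to compute $e(t)$ and to count $j=1,\dots,t$, while the third counter holds $j$. For each $j\ne e(t)$, the program reads the third counter twice in a marking state. Then it halts.

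Inserting steps that leave a counter unchanged, we can make the program visit the counters cyclically. Then $n_i$ is the content of the counter read in step $i$, and the runs are exactly the halting computations. ∎

**Proof of Lemma 9.** A *complete choice* consists of a candidate $n_1,\dots,n_{k+3}$ together with, for each $i\le k$, an option of $q_{i-1}$ that can produce $n_i$ and a tag $\mathsf{off}$ or $\mathsf{on}_{d_i}$. Its *sign* is the product of the signs of its options, negated once for every tag $\mathsf{on}_{d_i}$. Its *weight* is the product of the factors $\frac p4$ and of the probabilities of sampling the numbers $n_1,\dots,n_{k+3}$, where the last three are sampled by $\mathsf{geo}$.

The call $\mathrm{ev}(\mathsf g_{q_0,b})$ reaches $\mathsf g_{q_h,+}$ exactly along choices of sign $b$. If a suffix of the generated list is a redex, then $\mathsf{fail}$ propagates to the root. Otherwise the list is returned. Hence $A_b$ is the total weight of the complete choices of sign $b$ whose list is a normal form. In particular, the signed sum for $A_+-A_-$ converges absolutely.

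Fix the candidate and the options. The list is a normal form iff $n_{i+3}\ne n_i+d_i$ for every $i$ with tag $\mathsf{on}_{d_i}$. So the signed sum over all tags contributes the factor
$$\prod_{i=1}^k\tfrac14\bigl(1-\mathbb 1(n_{i+3}\ne n_i+d_i)\bigr),$$
which is $4^{-k}$ for runs and 0 for all other candidates.

Next we sum over the options. An unmarked number $n$ contributes $2^{-n-1}$, and so does each of the last three numbers. A number $n$ marked by a run is positive and contributes
$$\tfrac\alpha2\cdot2^{-n}-\tfrac16\cdot3\cdot4^{-n}=2^{-n-1}(\alpha-2^{-n}).$$
By Lemma 7, the claim holds with $c_t=4^{-k}\prod_{i=1}^{k+3}2^{-n_i-1}$, where $n_1,\dots,n_{k+3}$ is the run for $t$. This run is computable from $t$. ∎

**Proof of Thm. 10.** All right-hand sides are ground. The first three testing rules have different tags at the root, and the fourth has $\mathsf{fail}$ where the others have a cell. The two rules for $\mathsf{up}$, and the two for $\mathsf{down}$, have different symbols below the root. Every defined constant has one rule. So the system is deterministic.

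The calls on $\mathsf{geo}$, $\mathsf{geo}'$, and $\mathsf g_{q,b}$ have a finite expected number of steps, because each recursion stops with probability at least $\frac12$. Apart from such calls, a call on $\mathsf a$ leads to $\mathsf c(\mathsf a,\mathsf a)$ with probability
$$p=\tfrac13\bigl(A_++(1-A_-)+\beta\bigr)=\tfrac13\bigl(1+F(\alpha)+\beta\bigr),$$
and to $\mathsf{stop}$ otherwise. So the calls on $\mathsf a$ explore a Galton–Watson tree with two or no children per node. This tree is almost surely finite iff $p\le\frac12$, and it has finite expected size iff $p<\frac12$ [6]. By Lemma 4, the system is iAST iff $p\le\frac12$, and it is iPAST iff $p<\frac12$.

Given $n\ge1$, let $\alpha=2^{-n}$, and let $S_n$ be the sum of the summands of $F(\alpha)$ with $t<n$. This rational number is computable from $n$. Since $k\ge3$ for all candidates, we have $0\le S_n\le F(\alpha)\le A_+\le\frac18$. A summand with $t\ge n$ is positive if $e(t)=n$, and it is 0 otherwise. As $e$ takes each of its values infinitely often,
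$$F(\alpha)>S_n\ \text{ if } n\in K,\qquad F(\alpha)=S_n\ \text{ if } n\notin K.$$
So for $\beta=\frac12-S_n$, the system is iAST iff $n\notin K$.

After exchanging the two generators, we have $p=\frac13(1-F(\alpha)+\beta)$. For $\beta=\frac12+S_n$, this system is iPAST iff $n\in K$. ∎

### A.3 Proofs for Sect. 4

**Proof of Lemma 12.** We use the following theorem [12, 19]: given a term $p$ and a finite set of non-variable terms ("patterns") over a finite signature, it is decidable whether every ground instance of $p$ has a subterm that is an instance of a pattern.

*1. A basic question.* Given a regular tree language $L$ and finite sets $P,P'$, we decide whether some $u\in L\cap\mathtt{ANF}$ is an instance of all terms in $P$ and of none in $P'$.

By unification, replace $P$ by the most general common instance $p$ of its terms, and answer "no" if there is none. Take a complete deterministic bottom-up automaton for $L$. Use the symbols $f_q$, for all symbols $f$ and states $q$, and a fresh unary symbol $\mathsf{top}$. A *labeling* of a term attaches a state to each occurrence of a function symbol. Finitely many patterns describe the following situations:

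- a label is not the state that the automaton computes from the labels of the children,
- $\mathsf{top}$ occurs below another symbol,
- the label directly below $\mathsf{top}$ is not final,
- an instance of a labeled left-hand side occurs directly below some $f_q$,
- an instance of a labeled term of $P'$ occurs directly below $\mathsf{top}$.

In a correctly labeled term, equal subterms have equal labelings. So labels do not affect the matching of non-linear terms. Therefore the answer is "yes" iff, for some labeling $p'$ of $p$, a ground instance of $\mathsf{top}(p')$ avoids all patterns. This is decidable.

*2. Saturation.* For $E\subseteq\mathcal S\times\mathcal S$, consider the regular tree grammar with a nonterminal $[s]$ for each $s\in\mathcal S$ and the productions
$$[f(s_1,\dots,s_n)]\Rightarrow f([s_1],\dots,[s_n]),\qquad[s]\Rightarrow[r]\quad\text{for }(s,r)\in E.$$
Let $L_E(s)$ be the language of $[s]$. Starting with $E=\emptyset$, add $(s,r)$ for $s=f(s_1,\dots,s_n)$ whenever $r$ occurs in the right-hand side of a rule $\ell\to\dots$ and $f(L_E(s_1),\dots,L_E(s_n))\cap\mathtt{ANF}$ contains an instance of $\ell$. By Step 1 this is effective, and it stabilizes.

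As long as $E$ consists of tail frames, induction on derivations gives $L_E(s)\cap\mathtt{NF}\subseteq\mathrm{Val}(s)$. Hence only tail frames are added. For the final $E$, induction on the size of a returning call gives $\mathrm{Val}(s)\subseteq L_E(s)$. Hence all tail frames are added, and $\mathrm{Val}(s)=L_E(s)\cap\mathtt{NF}$.

The second claim now follows from Step 1 by adding all left-hand sides to $P'$. Finally, there is an argument frame from $s$ to its $i$-th argument iff $\mathrm{Val}(s_j)\ne\emptyset$ for all $j<i$. So the call graph is computable. ∎

**Proof of Lemma 13.** For $s,s'\in C$, let $M(s,s')$ be the total weight of the frames from $s$ to $s'$. Splitting the spine at its first frame gives $v=Mv$. As $v\ne0$ and $C$ is strongly connected, $M$ is irreducible and $v>0$. By the Perron–Frobenius theorem, there is a vector $\lambda>0$ with $\lambda M=\lambda$. The proof has four steps:

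1. We show convergence for each fixed value $u$.
2. We express $\kappa_m$ by unwinding a random infinite stack.
3. We bound, uniformly in $u$, how long the unwinding can go on without a firing.
4. We combine Steps 1 and 3.

**1. Convergence for a fixed value.** During $\mathrm{ev}(s)$, consider the conditional probability that this call returns, given the evaluation so far. By Lévy's 0–1 law [6], it tends to 0 on almost every evaluation that does not return. If the spine stays in $C$, let $Y_m$ be this probability at the moment when the spine's call of depth $m$ starts. On all other evaluations, let $Y_m=0$. Then $\mathbb E[Y_m]\to0$ by bounded convergence.

Let $\Phi$ be a stack of length $m$ from $s$ to $s'$. With probability $w(\Phi)v(s')$, the spine starts with $\Phi$ and stays in $C$. In this case $Y_m\ge\rho_{s'}(u)\,\mathrm{ret}(\Phi,u)$. These events are disjoint for different $\Phi$, so
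$$\mathbb E[Y_m]\ge v(s')\,\rho_{s'}(u)\,\kappa_m(s,s',u).$$
Hence $\kappa_m(s,s',u)\to0$ for all $s,s'\in C$ and $u\in\mathrm{Val}(s')$.

**2. A random stack.** Let $s_0=s'$. Given $s_{k-1}$, choose a frame $\psi_k$ from some $s_k\in C$ to $s_{k-1}$ with probability $\lambda(s_k)w(\psi_k)/\lambda(s_{k-1})$. These probabilities sum to 1 because $\lambda M=\lambda$.

For each argument frame, we also evaluate the arguments to the right of its distinguished argument, independently of everything else. If one of these calls does not return, then the frame is *broken*. Otherwise, the frame becomes a ground context $f(u'_1,\dots,\Box,\dots,u'_n)$, and we call the $u'_j$ its *side values*.

Now pass $u$ through $\psi_1,\psi_2,\dots$ as in Def. 3. A tail frame leaves the current value unchanged, and a broken frame stops the process. A context is put around the current value. If this creates a redex, then a rule fires, and the process continues with the result of the drawn term, provided that its call returns.

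Let $U_m(s',u)$ be the probability of passing $m$ frames. It does not increase with $m$. A stack $\Phi=\psi_m\dots\psi_1$ from $s$ to $s'$ is chosen with probability $\lambda(s)w(\Phi)/\lambda(s')$. Thus
$$U_m(s',u)=\sum_{s\in C}\frac{\lambda(s)}{\lambda(s')}\,\kappa_m(s,s',u).$$
By Step 1, $U_m(s',u)\to0$ for each $u\in\mathrm{Val}(s')$. It remains to show that this convergence is uniform.

**3. Unwinding without a firing.** Let $\tau_u$ be the first $k$ such that $\psi_k$ is broken or a rule fires at $\psi_k$. Since $\Pr[\tau_u>m]\le U_m(s',u)$, we have $\tau_u<\infty$ almost surely. We show
$$\sup_{u\in\mathrm{Val}(s')}\Pr[\tau_u>m]\to0.\tag{1}$$

Define $\tau_\Box$ in the same way, with a fresh constant $\Box$ instead of $u$. It may be infinite. A redex containing $\Box$ remains a redex when $\Box$ is replaced by $u$, so $\tau_u\le\tau_\Box$.

Number the *argument* frames by $1,2,\dots$. As long as they are not broken, let $D_i$ be their contexts, and put $u_0=u$ and $u_i=D_i[u_{i-1}]$, regardless of any firings. The $u_i$ are pairwise different, and $u_i$ has height at least $i$. Let $\Delta\ge1$ bound the lengths of all positions in left-hand sides. For $i\geq\Delta$, we say that $D_i$ *collides* if one of $u_{i-\Delta},\dots,u_{i-1}$ occurs at depth less than $\Delta$ in a side value of $D_i$.

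Suppose that $\tau_u<\tau_\Box$, and that frame $\tau_u$ is the $j$-th argument frame, where $j\ge2\Delta$. Then $u_j$ is an instance of a left-hand side $\ell$, but $D_j[\dots D_1[\Box]\dots]$ is not. As $j>\Delta$, the path to the hole passes through a variable position $\pi_1$ of $\ell$. This variable also occurs at another position $\pi_2$, since otherwise replacing $u$ by $\Box$ would preserve the match.

Let $\pi$ be the longest common prefix of $\pi_1$ and $\pi_2$, and let $i=j-|\pi|$. Then $u_j|_{\pi_2}$ lies at depth less than $\Delta$ in a side value of $D_i$. It equals $u_j|_{\pi_1}=u_{j-|\pi_1|}$, and $i-\Delta\le j-|\pi_1|<i$. So $D_i$ collides, where $i>j-\Delta$.

Consequently, for every $H\ge\Delta$, the event $m<\tau_u<\infty$ implies one of the following:

- (a) $m<\tau_\Box<\infty$,
- (b) one of the first $H+\Delta$ argument frames is a frame $\psi_k$ with $k>m$,
- (c) some $D_i$ with $i>H$ collides.

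The events (a) and (b) do not depend on $u$. For fixed $H$, they decrease to the empty set as $m\to\infty$.

To bound (c), consider for $c\in C$ the random stack started in $s_0=c$. For a ground term $z$, let $\nu_c(z)$ be the probability that its first argument frame exists, is not broken, and has $z$ at depth less than $\Delta$ in a side value. Let $\nu=\sum_{c\in C}\nu_c$. The number of such occurrences in one frame is bounded, so $\sum_z\nu(z)<\infty$.

The terms $u_{i-\Delta},\dots,u_{i-1}$ are determined by the stack up to its $(i-1)$-th argument frame. Given this part, the strong Markov property shows that $D_i$ collides with probability at most $\nu(u_{i-\Delta})+\dots+\nu(u_{i-1})$. When summing over $i>H$, each of the pairwise different terms $u_{i'}$ is counted at most $\Delta$ times, and only if $i'>H-\Delta$. Hence
$$\Pr[\text{(c)}]\;\le\;\Delta\sum_{\mathrm{height}(z)>H-\Delta}\nu(z).$$
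This bound does not depend on $u$ and tends to 0 as $H\to\infty$. Choosing first $H$ and then $m$ proves (1).

**4. Uniform convergence.** Let $u\in\mathrm{Val}(s')$. Before frame $\tau_u$, the value after $k$ frames is in $\mathrm{Val}(s_k)$. So if a rule fires at frame $k=\tau_u$ and draws $r$, then $(s_k,r)$ is a tail frame. Since $r$ is ground, the rest of the process depends only on $s_k$ and $r$. Therefore
$$U_{m+m'}(s',u)\;\le\;\Pr[\tau_u>m]+\max_{(c,r)}\sum_{z}\rho_r(z)\,U_{m'}(c,z),$$
where $(c,r)$ ranges over the finitely many tail frames with $c\in C$. For these, $\mathrm{Val}(r)\subseteq\mathrm{Val}(c)$. So the second summand tends to 0 as $m'\to\infty$, by Step 2 and dominated convergence, and it does not depend on $u$. Together with (1), this proves the lemma. ∎

**Proof of Thm. 15.** We compute the call graph by Lemma 12 and use recursion on its SCCs. Let $C$ be an SCC, and assume that we can approximate $T(r)$ for all *lower* terms $r$, i.e., those that are reachable from $C$ but not in $C$. Let $s\in C$. During $\mathrm{ev}(s)$, a call is *inner* if its term is in $C$. It is an *exit call* if its term is lower and its parent is inner.

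For $N\ge1$, a call is *short* if it returns and consists of at most $N$ calls in total. It is *long* if it returns and is not short. The probability $T_N(s)$ that $\mathrm{ev}(s)$ is short is a computable rational, and $T_N(s)$ converges to $T(s)$ from below.

We describe two enumerable families of upper bounds on $T(s)$. Both are always correct, and at least one has infimum $T(s)$. The algorithm enumerates both, together with the $T_N(s)$, until it finds an interval of length at most $\varepsilon$.

**1. Bounds from exit calls.** Let $b(s)$ be the probability that some exit call does not return. Then $T(s)+b(s)+v(s)=1$. The number $b(s)$ is the sum of the products $p\cdot(1-T(r))$ over all finite evaluation prefixes that end with the start of an exit call $\mathrm{ev}(r)$, where $p$ is the probability of the prefix. So $b(s)$ can be approximated from below. This gives upper bounds on $T(s)$ that converge to $T(s)+v(s)$, which suffices if $v=0$ on $C$.

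**2. Bounds from cutting at depth $m$.** Fix $m,N\ge1$. The *cut calls* of $\mathrm{ev}(s)$ are the inner calls of depth $m$ and the exit calls of depth at most $m$. None of them lies inside another one. There are at most $B=(d+1)^m$ of them, where $d$ is the maximal arity. We use three quantities.

- Let $y$ be the maximum over $s\in C$ of the probability that $\mathrm{ev}(s)$ is long while all its cut calls are short. Such evaluations have bounded size, so $y$ is a computable rational.
- Let $\theta$ be a rational upper bound on $\max_r(T(r)-T_N(r))$, over all lower terms $r$, that exceeds this maximum by at most $1/N$. It is computable by assumption. We put $\eta=y+B\theta$.
- Let $\kappa^N_m(s,s',u)\le\kappa_m(s,s',u)$ be defined like $\kappa_m$, but counting only evaluations where all cut calls other than the one returning $u$ are short. We put
$$\gamma=\max_{s\in C}\sum_{s'\in C}\ \sup_{u\in\mathrm{Val}(s')}\kappa^N_m(s,s',u).$$

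*The number $\gamma$ is a computable rational.* An evaluation counted in $\kappa^N_m(s,s',u)$ is described by a *script*. It specifies the distinguished cut call, the complete evaluations of the other cut calls, and, for each call above the cut, whether a rule fires, which one, and which branch is drawn. There are finitely many scripts. Each has a rational probability that does not depend on $u$, and $\kappa^N_m(s,s',u)$ is the total probability of the scripts whose matching decisions are correct for $u$.

Since all right-hand sides are ground, values are never copied or taken apart. So every term tested in a script is either a fixed ground term or has the form $D[u]$ for a fixed ground context $D$. Now $D[u]$ is an instance of $\ell$ iff $D[x]$ and $\ell$ have a most general unifier $\sigma$ and $u$ is an instance of $x\sigma$, where $x$ is fresh. Thus $\kappa^N_m(s,s',u)$ depends only on which of finitely many computable terms match $u$. Lemma 12 decides which combinations occur in $\mathrm{Val}(s')$. So we can compute $\gamma$.

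*The upper bound.* We claim:
$$\text{if }\ \gamma\le\tfrac12\ \text{ and }\ \eta\le\tfrac1{16B^2},\ \text{ then }\ T(s)\le T_N(s)+4\eta\ \text{ for all } s\in C.\tag{2}$$
The *height* of a returning inner call is the maximal depth of an inner call within it. Let $X_h$ be the maximum over $s\in C$ of the probability that $\mathrm{ev}(s)$ is long and has height less than $h$. Then $X_0=0$.

Consider a long evaluation of height less than $h+m$. All its inner cut calls have height less than $h$. Every cut call is independent of the past, given its term. At least one of four cases applies.

- All cut calls are short. This has probability at most $y$.
- Some exit call among the cut calls is long. This has probability at most $B\theta$.
- At least two inner cut calls are long. This has probability at most $B^2X_h^2$.
- Exactly one cut call is long, and it is inner. Summing over its term $s'$ and its result $u$, this has probability at most
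$$\sum_{s',u}\Pr[\mathrm{ev}(s')\text{ is long, has height}<h,\text{ and returns }u]\cdot\kappa_m^N(s,s',u)\;\le\;\gamma X_h .$$

Hence $X_{h+m}\le\eta+\gamma X_h+B^2X_h^2$. Under the conditions of (2), $X_h\le4\eta$ implies
$$X_{h+m}\le\eta+2\eta+16B^2\eta^2\le4\eta .$$
So $X_h\le4\eta$ for all multiples $h$ of $m$. Every returning call has finite height, and (2) follows.

The second family consists of the bounds (2) for all pairs $(m,N)$ that satisfy its two decidable conditions. Suppose that $v\ne0$ on $C$. By Lemma 13, there is an $m$ such that $\gamma\le\frac12$ for all $N$. For this $m$, we have $y\le\max_{s\in C}(T(s)-T_N(s))$, so $\eta\to0$ as $N\to\infty$. Thus the second family has infimum $T(s)$. ∎

**Proof of Cor. 16.** Hardness is Thm. 10. By Lemma 4, $\mathcal R$ is not iAST iff $T(r)<1$ for some $r\in\mathrm{Rhs}(\mathcal R)$. This is semi-decidable by Thm. 15.

For iPAST, let $M$ be the matrix of total frame weights on the part of the call graph that is reachable from $\mathrm{Rhs}(\mathcal R)$. By Thm. 15, we can enumerate finite evaluations of any $s$ until the missing mass of $\rho_s$ is below a given bound. So the entries of $M$ are uniformly computable.

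The expected number of calls of depth $k$ in $\mathrm{ev}(s)$ is the sum of row $s$ of $M^k$. The total number of calls lies between $\mathrm{steps}(s)$ and a constant multiple of $\mathrm{steps}(s)+1$. By Lemma 4, $\mathcal R$ is therefore iPAST iff $\sum_kM^k$ converges. This holds iff all row sums of some power of $M$ are less than 1, which is semi-decidable. ∎

### A.4 Proofs for Sect. 5

**Proof of Prop. 17.** Let $\Delta$ be as above, and identify ground terms that have the same symbols at all positions of length at most $\Delta$. There are finitely many classes. The classes of $u_1,\dots,u_n$ determine the class of $f(u_1,\dots,u_n)$, and also which linear left-hand side matches it.

Take an unknown for each $s\in\mathcal S$ and each class. Def. 3 then gives a finite system of polynomial equations with non-negative rational coefficients. Its $k$-th iterate from 0 consists of the probabilities of returning a value of the given class with fewer than $k$ nested subcalls. So the return probabilities are its least non-negative solution. They are thus first-order definable over the ordered field of reals, and hence algebraic. Tarski's decision procedure decides whether $T(r)=1$, and Lemma 4 applies. ∎

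**Proof of Thm. 18.** By Lemma 4, iAST means that for all $t$ and all rational $\varepsilon>0$ there is an $n$ with $\Pr[\mathrm{steps}(t)\le n]>1-\varepsilon$. This is a $\Pi^0_2$ condition.

For hardness, we reduce the $\Pi^0_2$-complete problem of whether a deterministic three-counter machine halts on all inputs $(i,0,0)$. As in [11], an unlikely event is compensated by exponentially many idle steps.

Let the machine move from its halting state to a sink state and stay there, so that the halting state is visited at most once. Write its transitions as pairs $c\Rightarrow c'$ of constructor terms with a state at the root. The terms $c$ are linear, pairwise non-unifiable, and cover all configurations. Let $o_c=\mathsf{walk}(y,\mathsf{nil})$ if the root of $c$ is the halting state, and $o_c=\mathsf{done}$ otherwise. The PTRS has the following rules, where the second one is included for each transition and $y$ does not occur in $c$.
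$$\begin{aligned}
\mathsf f(\mathsf{pick}(x))&\to\{\tfrac12:\mathsf{pick}(\mathsf s(x)),\ \tfrac12:\mathsf{run}(q_0(x,0,0),\mathsf{leaf})\}\\
\mathsf f(\mathsf{run}(c,y))&\to\{\tfrac12:\mathsf{run}(c',\mathsf{node}(y,y)),\ \tfrac12:o_c\}\\
\mathsf f(\mathsf{walk}(\mathsf{node}(x,y),z))&\to\mathsf{walk}(x,\mathsf{cons}(y,z))\\
\mathsf f(\mathsf{walk}(\mathsf{leaf},\mathsf{cons}(y,z)))&\to\mathsf{walk}(y,z)\\
\mathsf f(\mathsf{walk}(\mathsf{leaf},\mathsf{nil}))&\to\mathsf{last}\\
\mathsf f(\mathsf{last})&\to\mathsf{done}\\
\mathsf f(\mathsf{done})&\to\mathsf f^6(\mathsf{pick}(0))
\end{aligned}$$
This system is orthogonal, its only defined symbol is $\mathsf f$, and it has ground annotations.

A *round* starts at $\mathsf{pick}(0)$ and ends with the last rule. Let $L$ be its number of steps if enough $\mathsf f$'s are available. Each step consumes one $\mathsf f$. The first phase selects the input $i$ with probability $2^{-i-1}$ and takes 2 steps in expectation. The second phase stops at time $k$ of the simulation with probability $2^{-k-1}$ and also takes 2 steps in expectation. At this point, $y$ is a tree with $2^{k+1}-1$ nodes. If the machine is in its halting state, then exactly $2^{k+1}$ further steps lead to $\mathsf{done}$. Counting the final step as well,
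$$\mathbb E[L]=5+\sum_{i\,:\ \text{the machine halts on }i}2^{-i-1}.$$

Let $L_1,L_2,\dots$ be independent copies of $L$. The evaluation of $\mathsf f^n(\mathsf{pick}(0))$ terminates iff $n+\sum_{j\le m}(6-L_j)\le5$ for some $m\ge1$.

If the machine fails to halt on some input, then $\mathbb E[6-L]>0$. By the strong law of large numbers, the partial sums are almost surely bounded from below. So for large $n$, the evaluation is infinite with positive probability.

If the machine halts on all inputs, then the increments have mean 0 and are not constant. So the partial sums almost surely have $\liminf=-\infty$ [6], and $T(\mathsf f^6(\mathsf{pick}(0)))=1$. Every firing of one of the other rules produces a normal form. By induction on $t$, we obtain $T(t)=1$ for all terms $t$.

Thus the PTRS is iAST iff the machine halts on all inputs. Finally, an algorithm as in Thm. 15 would make the existence of a term with $T(t)<1$ semi-decidable. Then a $\Pi^0_2$-complete set would be in $\Pi^0_1$, which is impossible. ∎
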